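\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Mat}{\mathsf{M}}
\newcommand{\Dim}{\mathsf{D}}
\newcommand{\nf}{\mathsf{nf}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\msub}[1]{\llbracket #1\rrbracket}
\newcommand{\shift}{\mathord{\uparrow}}
\newcommand{\Shift}{\mathord{\Uparrow}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}

\title{Equality under Substitutions and Meta-Substitutions\\
in Randomized Time Polynomial in Size and Breadth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
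\maketitle

\begin{abstract}
In Abel and Pientka's calculus of explicit substitutions and
meta-substitutions, an expression of size $n$ can stand for a term of
exponential depth and doubly exponential size. We give a randomized test for
equality modulo the substitution laws (without $\beta$ and $\eta$) that never
traverses this term. Given a bound $w$ on the breadth of the comparison, the
test runs in time polynomial in $n$ and $w$. The breadth is at most the largest
number of distinct pairs of corresponding subterms at any one depth. It follows
that equality of compressed compositions of depth-uniform substitutions, in any
number of variables, is in coRP. The test rests on a theorem about matrix
identities: a nonzero homogeneous noncommutative polynomial over $\C$ of degree
$N$ and branching program width $w$ does not vanish on matrices of dimension
$O(w^6\log^5 2wN)$. We do not obtain polynomial time for unrestricted breadth.
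\\
Keywords: Explicit substitutions, Meta-variables, Tree grammars, Polynomial
identity testing
\end{abstract}

\section{Introduction}

Type checkers for dependent types delay substitutions, because the result of a
substitution can be much larger than its description. Abel and Pientka
\cite{AP10} extended the explicit substitutions of \cite{ACCL91} to contextual
type theory \cite{NPP08}, so that the instantiation of meta-variables is delayed
as well. One of their aims was to tell two terms apart without carrying out the
pending substitutions. Their algorithm exposes one constructor at a time and
stops at the first mismatch.

This leaves the question of what the comparison costs when the mismatch is far
from the root. For an illustration, take a binary symbol $f$, a constant $c$, and
\[
\begin{array}{lcl}
\theta_0 &=& \Shift^0,\ f(f(c,x_2),f(x_1,c)),\ f(f(c,x_1),f(x_2,c)),\\[0.3em]
\theta   &=& \Shift^0,\ [\shift^0,X_2,X_1]X_2,\ [\shift^0,X_2,X_1]X_1 .
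\end{array}
\]
The meta-substitution $\theta_0$ binds $X_1$ and $X_2$ to the two components of
an ordinary substitution, and each use of $\theta$ composes that substitution
with itself. With $n$ copies of $\theta$, the expressions
$\msub{\theta_0}\msub\theta\cdots\msub\theta X_1$ and
$\msub{\theta_0}\msub\theta\cdots\msub\theta X_2$ stand for terms of doubly
exponential size that first differ at depth $2^{n+1}$. At most four different
pairs of unequal subterms occur at any depth. Even so, a comparison that descends
one constructor at a time needs exponentially many steps, with or without caching.

For ordinary sharing the problem is well understood. Accattoli and Dal Lago
\cite{ADL12} compare shared $\lambda$-terms in quadratic time, and linear time is
possible \cite{CAS19}. A meta-variable, however, stands for a term with
parameters. Already without binders, two-level expressions include the
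straight-line context-free tree grammars. Equality for these grammars is in
polynomial time if no parameter is copied, and in PSPACE in general
\cite{BLM08}. To our knowledge no better general bound has been published; see
the survey \cite{Loh15}. For unordered trees the problem is PSPACE-hard
\cite{LMP15}.

One way to avoid the descent is to view a term as the sum of its paths. This is a
polynomial in noncommuting letters, it has a small circuit, and it can be
evaluated at random matrices. The difficulty is to choose their dimension.
Bogdanov and Wee \cite{BW05} use the Amitsur--Levitzki theorem \cite{AL50}, which
asks for a dimension linear in the degree, here exponential. Arvind, Joglekar,
Mukhopadhyay and Raja \cite{AJMR19} show that triangular matrices of dimension
logarithmic in the number of monomials suffice. In our example the two terms
differ by a scalar multiple of $(\la_1\la_2-\la_2\la_1)^{2^n}$, which vanishes on
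all triangular matrices of dimension up to $2^n$. Polynomial dimension is also
known for $+$-regular circuits of constant depth \cite{AJMR19,BR24}. These are
restricted in the way products are bracketed, whereas two expressions for one term
may bracket it in unrelated ways. Finally, the test of Raz and Shpilka
\cite{RS05} for branching programs takes time polynomial in their length, which is
again exponential.

In this paper we show that the dimension can be taken polynomial in the
\emph{logarithm} of the degree and in the width in the sense of Nisan
\cite{Nis91}, that is, the width of the smallest homogeneous branching program
(Theorem~\ref{thm:identity}). We first recall the calculus and define the breadth
of a comparison, which bounds the widths that we meet. We then prove the theorem
on matrices. Its proof starts from the regularity lemma of Ivanyos, Qiao and
Subrahmanyam \cite{IQS17}, by which generic ranks are multiples of the dimension,
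and from the idea of Derksen and Makam \cite{DM17} to compare neighbouring
dimensions. We extend regularity to invariant subvarieties, where the degree of
the subvariety enters. This lets us halve the degree of the polynomial at an
additive, instead of a multiplicative, cost in dimension. Lastly we derive an
equality test for expressions of size $n$ and breadth at most $w$ that has
one-sided error and runs in time polynomial in $n$ and $w$
(Theorem~\ref{thm:main}). It covers binders and both kinds of substitution, but
not $\beta$- or $\eta$-conversion. For compositions of depth-uniform
substitutions, such as the one above, the breadth is always polynomial, and so
their equality is in coRP (Corollary~\ref{cor:uniform}). In general the breadth
can be exponential, and we do not settle whether the unrestricted problem has a
polynomial-time test.

\section{The Calculus: Syntax, Normal Forms, and Breadth}

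We use the syntax of \cite{AP10} over ranked symbols $c_1,c_2,\dots$\,. Types play
no role in what follows.
\[
\begin{array}{llcl}
\mbox{Expressions} & E & ::= & x_i \mid X_i \mid \lambda E \mid c_j(E_1,\dots,E_k)
   \mid [\sigma]E \mid \msub\theta E\\
\mbox{Substitutions} & \sigma,\tau & ::= & \shift^k \mid \sigma,E \mid [\sigma]\tau
   \mid \msub\theta\sigma\\
\mbox{Meta-substitutions} & \theta & ::= & \Shift^k \mid \theta,E \mid \msub\theta\theta'\\[0.4em]
\mbox{Terms} & s,t & ::= & x_i \mid \lambda t \mid c_j(t_1,\dots,t_k)
\end{array}
\]
Here $x_i$ and $X_i$, for $i\ge1$, are de Bruijn indices of ordinary variables and
of meta-variables. Sorts and constants are nullary symbols, application is a
binary symbol, and $\Pi A.B$ is read as $\Pi(A,\lambda B)$. A constant that always
receives $k$ arguments may be treated as a symbol of rank $k$. In the \emph{size}
of an expression, indices and shifts are counted in unary.

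\subsection{Normal forms}

An \emph{environment} $\gamma$ is an infinite sequence of terms, and $t\{\gamma\}$
is the usual capture-avoiding simultaneous substitution. A \emph{meta-environment}
$\eta$ is a finite list of terms. The substitution laws of \cite{AP10} reduce
expressions to terms, substitutions to environments, and meta-substitutions to
meta-environments, as follows. The function $\nf_\eta$ fixes $x_i$ and commutes
with $\lambda$ and with the symbols, and
\[
\begin{array}{lcl@{\qquad}lcl}
\nf_\eta(X_i) &=& \eta_i &
\nf_\eta([\sigma]E) &=& \nf_\eta(E)\{\nf_\eta(\sigma)\}\\
\nf_\eta(\shift^k) &=& (x_{k+1},x_{k+2},\dots) &
\nf_\eta([\sigma]\tau) &=& \bigl(\nf_\eta(\tau)_i\{\nf_\eta(\sigma)\}\bigr)_{i\ge1}\\
\nf_\eta(\sigma,E) &=& \nf_\eta(E)::\nf_\eta(\sigma) &
\nf_\eta(\theta,E) &=& \nf_\eta(E)::\nf_\eta(\theta)\\
\nf_\eta(\Shift^k) &=& (\eta_{k+1},\eta_{k+2},\dots) &
\nf_\eta(\msub\theta O) &=& \nf_{\nf_\eta(\theta)}(O),
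\end{array}
\]
where $O$ is a phrase of any of the three kinds. An expression is
\emph{meta-closed} if its value under the empty list is defined. We write $\nf(E)$
for this value, and our problem is to decide whether $\nf(E)=\nf(E')$. An
uninstantiated meta-variable whose context has length $k$ can be accommodated by
binding it to $c(x_1,\dots,x_k)$ for a fresh symbol $c$.

A straight-line tree grammar becomes a meta-closed expression of polynomial size.
Each rule contributes a prefix $\msub{\Shift^0,E}$, where $E$ is its right-hand
side, and a call of an earlier nonterminal with arguments $E_1,\dots,E_k$ is
written $[\shift^0,E_k,\dots,E_1]X_i$.

\subsection{Breadth}

A \emph{goal} is a pair of different terms. It is a \emph{clash} if their roots
differ, where every index counts as a root symbol of its own. The
\emph{successors} of any other goal are those pairs of corresponding immediate
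subterms that are again goals. The $\ell$-th \emph{layer} of a goal $P$ consists of
the goals at distance exactly $\ell$ from $P$ in the resulting graph. These are
the unequal pairs that a breadth-first comparison with caching meets for the first
time in round $\ell$.

We measure the size of the layers, but do not count goals that lead into a
strictly simpler part of the comparison.

\begin{definition}[Breadth]
The \emph{breadth} of a goal $P_0$ is the least $w\ge1$ for which there is a map
$\mu$ from the goals reachable from $P_0$ to $\{0,\dots,w\}$ such that
\begin{enumerate}
\item $\mu(Q)\le\mu(P)$ whenever $Q$ is a successor of $P$, and
\item every layer of every reachable goal $P$ contains at most $w$ goals $Q$ with
$\mu(Q)=\mu(P)$.
\end{enumerate}
\end{definition}

The algorithm will need a bound on the breadth. It will not need the map $\mu$.

\subsection{Properties}

We first bound the objects that arise in the computation of a normal form.

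\begin{lemma}[Intermediate values]\label{lem:bounds}
Let $E$ be meta-closed and of size $n$. The computation of $\nf(E)$ evaluates
every subphrase once. Every environment in it has the form
$(t_1,\dots,t_r,x_{k+1},x_{k+2},\dots)$ with $r,k\le n$. These $t_i$, and the values
of all subexpressions, have depth at most $2^n$ and free indices at most $n^2$.
\end{lemma}
\begin{proof}
The first claim is visible in the equations. The parameters $r$ and $k$ of
$[\sigma]\tau$ are at most the sums of those of $\sigma$ and $\tau$, so by induction
they are bounded by the size of the phrase. Hence each of the at most $n$
evaluation steps raises the largest free index seen so far by at most $n$. It raises
the largest depth seen so far from $h$ to at most $\max(2h,h+1)$.
\end{proof}

Call a tuple of $k$ terms without $\lambda$ in the variables $x_1,\dots,x_k$ a
\emph{depth-uniform substitution} if, for some $h\ge0$, all its terms have depth at
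most $h$ and all occurrences of variables are at depth exactly $h$. Variables may be
copied, permuted and dropped. A \emph{uniform program} is a list of definitions,
each of which is a depth-uniform substitution or the composition of two earlier
ones. The number $k$ is part of the input, and $h$ may vary between definitions.

\begin{lemma}[Bounds on the breadth]\label{lem:breadth}\mbox{}
\begin{enumerate}
\item If $s$ and $t$ each have at most $b$ distinct subterms at every depth, then
the goal $(s,t)$ has breadth at most $b^2$.
\item A component of a substitution defined by a uniform program of size $n$ has at
most $n$ distinct subterms at every depth.
\item If $s$ has $S\ge2$ nodes, then every goal $(s,t)$ has breadth at most
$\log_2S$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim take $\mu=0$. All goals in one layer of a reachable goal occur at
a common depth of $(s,t)$.

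For the second, write the component as $x_i\{\gamma_1\}\cdots\{\gamma_M\}$ with each
$\gamma_j$ depth-uniform and taken from the program. Let $h_j$ be the sum of the
depths of $\gamma_1,\dots,\gamma_j$. A subterm at a depth $\ell$ with
$h_{j-1}<\ell\le h_j$ is $t\{\gamma_{j+1}\}\cdots\{\gamma_M\}$ for one of the at most
$n$ subterms $t$ of $\gamma_j$.

For the third, let $\mu(s',t')$ be the integer part of the binary logarithm of the
number of nodes of $s'$. Distinct goals in a layer of $(s',t')$ occur at distinct
positions of equal depth. Their left terms are disjoint parts of $s'$, so at most one
of them retains the value of $\mu$.
\end{proof}

The breadth is not always small. Let $t_0(x)=x$ and
$t_{i+1}(x)=f(t_i(g(x)),t_i(g'(x)))$, and apply the $2^n$-th iterate of $t_n$ to two
different constants. If $w<2^n$, then $\mu$ has the same value at both ends of some
copy of $t_n$, and hence on the $2^n$ goals in the middle of that copy. So the breadth
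is at least $2^n$.

\section{Evaluation and Matrix Identities}\label{sec:matrices}

This section is independent of the calculus. Let $F=\C\langle\Sigma\rangle$ be the
free algebra on an alphabet $\Sigma$ of $m\ge1$ letters. Every row $v\in F^k$ has a
unique expansion
\[
v=v(0)+\sum_{a\in\Sigma}a\,\partial_av ,\qquad v(0)\in\C^k .
\]
We call $\partial_av$ a \emph{derivative} of $v$, and the result of $\ell$ such steps
a derivative of \emph{order} $\ell$. The \emph{width} of a homogeneous polynomial is
the largest dimension of the span of its derivatives of one order. By \cite{Nis91} it
is the least width of a homogeneous branching program for the polynomial.

A row is \emph{homogeneous} if all its entries are homogeneous of one degree. A
\emph{graded} space is a finite-dimensional $\C$-subspace of $F^k$ spanned by
homogeneous rows. Let $\Mat_d=(\C^{d\times d})^\Sigma$. For $A\in\Mat_d$, a row $v$
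evaluates to a $d\times kd$ matrix $v(A)$. For a graded space $V$, we write
$V(A)\subseteq\C^{kd}$ for the sum of the row spaces of the $v(A)$ with $v\in V$, and
$\rk V(A)$ for its dimension. For $Z\subseteq\Mat_d$, let $\rk_ZV$ be the maximum of
$\rk V(A)$ on $Z$. If $Z$ is an irreducible variety, the maximum is attained on a
dense open subset.

One extra coordinate gives access to derivatives. For $A\in\Mat_d$ and
$y\in(\C^{1\times d})^\Sigma$, define $A[y]\in\Mat_{d+1}$ as on the left below. Up to
the order of the columns, we obtain the matrix on the right.
\begin{equation}\label{eq:extend}
A[y]_a=\begin{pmatrix}A_a&0\\y_a&0\end{pmatrix}
\qquad\qquad
v(A[y])=\begin{pmatrix}v(A)&0\\ \sum_ay_a\,(\partial_av)(A)&v(0)\end{pmatrix}
\end{equation}
Thus, if $f$ vanishes on $\Mat_{d+1}$, its derivatives vanish on $\Mat_d$. Repeating
this costs one dimension per letter, which is too much. We shall pay only for
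derivatives that raise a certain rank, and obtain the others by linear algebra. For
this we must know that ranks are correct under evaluation, and we prove that by
induction on the logarithm of the degree. Each step of the argument imposes a few
equations on the matrices, so we begin with ranks on subvarieties.

\subsection{Ranks on cones}

A \emph{cone} is an irreducible Zariski-closed subset of $\Mat_d$ of positive
dimension that is stable under scalar multiplication and simultaneous conjugation. Its
degree is that of the corresponding projective variety. We use the following standard
facts; see \cite[Proposition~8.4 and Example~12.3.1]{Ful98}.

\begin{itemize}
\item[(B1)] If an irreducible variety of codimension $c$ is intersected with an affine
subspace, every component has codimension at most $c$ in that subspace.
\item[(B2)] If an irreducible projective variety $Z$ is intersected with a linear
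subspace, every component has degree at most $\deg Z$. If the intersection is nonempty
and proper, then $\deg Z$ is a sum of positive integer multiples of the degrees of the
components.
\item[(B3)] A component of codimension $c$ of a set defined by forms of degree at most
$\Delta$ has degree at most $\Delta^c$. (It is also a component of the zero set of $c$
general forms of degree $\Delta$ in their ideal.)
\end{itemize}

For $Z=\Mat_d$ the next lemma is the regularity lemma, and the use of a cyclic division
algebra follows \cite{IQS17}.

\begin{lemma}[Divisibility]\label{lem:div}
For every cone $Z\subseteq\Mat_d$ and every graded space $V$, the number $d$ divides
$\deg Z\cdot\rk_ZV$.
\end{lemma}
\begin{proof}
Let $\zeta$ be a primitive $d$-th root of unity, $P=\mathrm{diag}(1,\zeta,\dots,
\zeta^{d-1})$, and $Q$ the cyclic shift with $PQ=\zeta QP$. Take indeterminates
$\alpha,\beta$, put $K=\C(\alpha^d,\beta^d)$, and let $\bar K$ be an algebraic closure
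of $\C(\alpha,\beta)$. The matrices
\[
(\alpha P)^i(\beta Q)^j,\qquad 0\le i,j<d,
\]
form a basis of $\bar K^{d\times d}$. Their span over $K$ is an algebra $\mathfrak D$
of dimension $d^2$. It has no zero divisors, as one sees by clearing denominators and
comparing leading monomials in $\alpha,\beta$. So it is a division algebra.

Extend $Z$ to $\bar K$, which changes neither $\deg Z$ nor $r=\rk_ZV$, and use
coordinates with respect to this basis. An automorphism $\varphi$ of $\bar K$ over $K$
multiplies $\alpha$ and $\beta$ by powers of $\zeta$. It therefore acts on the basis as
conjugation by a product of powers of $P$ and $Q$. Applying $\varphi$ to the
coordinates of a tuple and applying it to the entries thus give conjugate results. As
$Z$ is defined over $\C$ and stable under conjugation, it is stable under the Galois
action on coordinates.

Affine subspaces that are defined over $K$ in these coordinates are dense among all
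affine subspaces of their dimension. So one of them meets $Z$ in exactly $\deg Z$
points, all of rank $r$. These points form a union of Galois orbits. Let $A$ belong to
an orbit of size $e$. Its coordinates generate a field $K'$ of degree $e$ over $K$, and
its matrices lie in $\mathfrak D'=\mathfrak D\otimes_KK'$. Let
$S\subseteq(\mathfrak D')^k$ be the left $\mathfrak D'$-module generated by the $v(A)$
with $v\in V$. Then $S\otimes_{K'}\bar K$ consists of all $d\times kd$ matrices with
rows in $V(A)$. Hence $\dim_{K'}S=dr$ and $\dim_KS=edr$. Since $S$ is a vector space
over $\mathfrak D$, the number $d^2$ divides $edr$, so $d$ divides $er$. Summing over the
orbits proves the lemma.
\end{proof}

Ranks on $Z$ are therefore multiples of $d$ when $d$ is a prime that does not divide
$\deg Z$. Our cones will have exponential degree, hence few prime divisors, and we can
reach this situation by lowering the dimension slightly. For $Z\subseteq\Mat_d$ and
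$e\le d$, put
\[
Z|_e=\{A\in\Mat_e: A\oplus0\in Z\}.
\]
Note that $\rk V(A)\le\rk V(A\oplus0)$.

\begin{lemma}[Slicing]\label{lem:slice}
Let $Z\subseteq\Mat_d$ be a cone of codimension $c$ and degree at most $\delta$. Among
any $(c+1)(\lfloor\log_2\delta\rfloor+1)$ primes in the interval $(c,d]$ there is a
prime $p$ such that $Z|_p$ contains a cone of codimension at most $c$ in $\Mat_p$ whose
degree is at most $\delta$ and not divisible by $p$.
\end{lemma}
\begin{proof}
By induction on $c$. Among the $\lfloor\log_2\delta\rfloor+1$ largest of the given
primes, some $p$ does not divide $\deg Z$. The set $Z|_p$ contains $0$ and is a linear
section of $Z$. By (B1) its components have codimension at most $c$, and hence positive
dimension. They are cones, since the group $\C^*\times\mathrm{GL}_p$ is connected. By
(B2) their degrees are at most $\delta$. If all of them have codimension $c$, then by
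(B2) one of the degrees is not divisible by $p$. Otherwise we apply the induction
hypothesis to a component of smaller codimension and the given primes below $p$.
\end{proof}

\subsection{Descent}

For integers $w,N\ge1$, let $L=\lceil\log_22wN\rceil$ and
\[
\Dim(w,N)=C\,w^6L^5,
\]
where $C$ is a large absolute integer constant. We now fix $w$ and $N$ and put
\[
\begin{array}{lll}
D=\Dim(w,N), & \kappa=\lceil\log_2N\rceil, & J=2w(\kappa+1),\\[0.2em]
T=Jw, & \delta=(wD2^\kappa)^T,\qquad &
\Lambda=(T+1)(\lfloor\log_2\delta\rfloor+1).
\end{array}
\]
Then $T=O(w^2L)$, $\log D=O(L\log C)$, and $2\Lambda J+1=O(w^5L^4\log C)$. By
Chebyshev's estimates, $(D/2,D]$ contains $\Omega(D/\log D)$ primes. If we cut this
interval into $2w$ equal parts, one part contains $\Omega(Cw^5L^4/\log C)$ primes. For
large $C$ we therefore have $4T\le D$, and we can fix primes
\[
D\ge p_0>p_1>\dots>p_{2\Lambda J}>D/2
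\qquad\mbox{with}\qquad p_0-p_{2\Lambda J}\le D/(4w).
\]
For any two of these primes $p,p'$ and any $0\le\rho\le w$, it follows that
\begin{equation}\label{eq:round}
\rho p+T<(\rho+1)p' .
\end{equation}

For $0\le j\le J$, a \emph{site of stage $j$} is a cone $Z\subseteq\Mat_p$, with
$p\in\{p_0,\dots,p_{2\Lambda j}\}$, whose codimension is at most $jw$ and whose degree
is at most $\delta$ and not divisible by $p$. The whole space $\Mat_{p_0}$ is a site of
stage $0$, and a site of one stage is a site of all later stages. By
Lemma~\ref{lem:div},
\[
r_Z(V)=\rk_ZV/p
\]
is an integer for every site $Z\subseteq\Mat_p$.

The next lemma says that among $\rho+1$ rows of a space of rank $\rho$, some homogeneous
combination can be differentiated without raising the rank. The price is one stage.

\begin{lemma}[Descent]\label{lem:descent}
Let $V\subseteq F^k$ be a graded space with $k\le w$ and degrees at most $2^\kappa$. Let
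$Z$ be a site of stage $j<J$ with $r_Z(V)\le\rho<w$, and let $W\subseteq V$ be a graded
subspace of dimension $\rho+1$. Then $W$ contains a nonzero homogeneous row $v$ of
positive degree such that, for every letter $a$, some site $Z'$ of stage $j+1$ satisfies
\[
r_{Z'}(V+\C\,\partial_av)\le\rho .
\]
\end{lemma}
\begin{proof}
Let $Z\subseteq\Mat_p$, and let $W_+$ be the part of $W$ of positive degree. It is
nonzero, because $\rho+1$ independent constant rows have rank $(\rho+1)p$. For a row $v$
we write $\partial v$ for the span of all $\partial_av$.

\medskip\noindent\emph{Step 1: a dimension at which the rank grows slowly.}
Lemma~\ref{lem:slice}, applied to the $\Lambda$ primes that follow $p_{2\Lambda j}$,
gives one of them, $q$, and a site $Z_1\subseteq Z|_q$ of stage $j+1$. If
$r_{Z_1}(V)<\rho$, any $v$ will do, since one more row raises $r_{Z_1}$ by at most one.
Otherwise put $R_e=\rk_{Z|_e}V$ for $q\le e\le p$. This sequence is nondecreasing, with
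$R_q\ge\rho q$ and $R_p\le\rho p$. So there is an $e$ with $q\le e<p$ and
\[
R_{e+1}\le R_e+\rho .
\]
Let $Y$ be the set of $A\in Z|_e$ with $\rk V(A)=R_e$. It is nonempty and open in
$Z|_e$, so $\dim Y\ge me^2-jw$ by (B1).

\medskip\noindent\emph{Step 2: a row for each point.}
Fix $A\in Y$. The set of $y$ with $A[y]\in Z|_{e+1}$ contains $0$ and is a section of
$Z$ by an affine subspace. By (B1) its dimension is at least $me-jw$. For such a $y$, the
upper blocks in \eqref{eq:extend} already span a space of dimension $R_e$, and the total
rank is at most $R_e+\rho$. Hence the linear map
\[
W\longrightarrow\bigl(\C^{ke}/V(A)\bigr)\times\C^k,\qquad
v\longmapsto\Bigl(\sum_ay_a\,(\partial_av)(A),\ v(0)\Bigr)
\]
has rank at most $\rho$. It has a nonzero kernel, which lies in $W_+$. So $y$ belongs,
for some nonzero $v\in W_+$, to the linear space
\[
U_v=\Bigl\{y:\sum_ay_a\,(\partial_av)(A)\in V(A)\Bigr\}.
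\]
The closed set of pairs $(y,[v])$ with $y\in U_v$ thus has dimension at least $me-jw$.
As $\dim\mathbb P(W_+)\le\rho$, some $U_v$ has codimension at most $jw+\rho\le T$. This
codimension equals $\rk(V+\partial v)(A)-\rk V(A)$. We conclude that for every $A\in Y$
there is a nonzero $v\in W_+$ with
\begin{equation}\label{eq:gamma}
\rk(V+\partial v)(A)\le\rho p+T .
\end{equation}

\medskip\noindent\emph{Step 3: one homogeneous row for many points.}
Let $\Gamma\subseteq\Mat_e\times\mathbb P(W_+)$ be the closed set defined by
\eqref{eq:gamma}. Its projection to $\Mat_e$ contains $Y$. So for some $u\in W_+$ the
fibre $\Gamma_u\subseteq\Mat_e$ has dimension at least $me^2-(j+1)w$, which is positive.
Write $u=u_1+\dots+u_h$ with $u_i$ homogeneous of degree $i$ and $v=u_h\ne0$. For
$\varepsilon\ne0$, put $u_\varepsilon=\sum_i\varepsilon^{h-i}u_i$. Then
\[
(\partial_au_\varepsilon)(\varepsilon A)=\varepsilon^{h-1}(\partial_au)(A)
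\qquad\mbox{and}\qquad V(\varepsilon A)=V(A),
\]
the latter because $V$ is graded. Hence $(\varepsilon A,[u_\varepsilon])\in\Gamma$ for
all $A\in\Gamma_u$. As $\varepsilon\to0$, the row $u_\varepsilon$ tends to $v$. Since
$\Gamma$ is closed, $\Gamma_v$ contains every limit of a sequence $\varepsilon_\nu A_\nu$
with $A_\nu\in\Gamma_u$ and $\varepsilon_\nu\to0$. These limits form the affine cone over
the points at infinity of $\Gamma_u$, which has the same dimension as $\Gamma_u$. So
$\Gamma_v$ has a component $Z_2$ of codimension at most $(j+1)w\le T$.

\medskip\noindent\emph{Step 4: rounding.}
The space $V+\partial v$ is graded. Therefore $\Gamma_v$ is stable under conjugation and
is defined by minors that are forms of degree at most $ke2^\kappa\le wD2^\kappa$. So
$Z_2$ is a cone, and $\deg Z_2\le\delta$ by (B3). Apply Lemma~\ref{lem:slice} to $Z_2$
and the $\Lambda$ primes that follow $p_{2\Lambda j+\Lambda}$, all of which are below
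$q$. We obtain a site $Z'\subseteq Z_2|_{p'}$ of stage $j+1$. By \eqref{eq:gamma} and
\eqref{eq:round}, the integer $r_{Z'}(V+\partial v)$ is less than $\rho+1$.
\end{proof}

\subsection{Layered spaces}

A \emph{layered space} of \emph{length} $h$ is a graded space
$\cM=\cM_0\oplus\dots\oplus\cM_h\subseteq F^k$, where $\cM_\ell$ has degree $\ell$, such
that $\cM_0=\C^k$ and $\partial_a\cM_\ell\subseteq\cM_{\ell-1}$ for all $a$ and all
$\ell\ge1$. Upper layers may be zero. The \emph{width} of $\cM$ is the largest dimension
of a layer.

For a graded space $V\subseteq\cM$, let $g_\cM(V)$ be the least number of homogeneous
rows of $\cM$ whose left $F$-span contains $V$. This function is monotone, it is at most
$k$, and it is positive unless $V=0$. For every $A\in\Mat_d$ we have
$\rk V(A)\le d\,g_\cM(V)$. We show that on sites this bound is attained.

\begin{lemma}[Ranks on sites]\label{lem:sites}
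Let $0\le i\le\kappa$, let $\cM$ be a layered space of length $2^i$ and width at most
$w$, and let $Z$ be a site of stage $2w(\kappa-i)$. Then $r_Z(V)=g_\cM(V)$ for every
graded $V\subseteq\cM$.
\end{lemma}
\begin{proof}
By induction on $i$. Call a graded space $V\subseteq\cM$ \emph{closed} on a site $Z'$ if
$r_{Z'}(V+\C v)>r_{Z'}(V)$ for every homogeneous $v\in\cM\setminus V$. We first construct
a monotone function $\Phi$ from the nonzero graded subspaces of $\cM$ to $\{1,\dots,2w\}$
with the following property.
\begin{itemize}
\item[$(*)$] If $V$ is closed on a site $Z'$ of stage $2w(\kappa-i+1)$, and
$v\in\cM\setminus V$ is homogeneous, then $\Phi(V+\C v)>\Phi(V)$.
\end{itemize}

For $i=0$ take $\Phi(V)=\dim V$. For $i>0$ put $h=2^{i-1}$, and cut $\cM$ at degree $h$.
The lower half is $\cB=\cM_0\oplus\dots\oplus\cM_h$. If $\cM_h=0$, then $\cM=\cB$ and the
induction hypothesis proves the lemma. Otherwise let $B$ be a matrix whose rows are a
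basis of $\cM_h$. Expanding the first $\ell$ letters shows that every element of
$\cM_{h+\ell}$ is $uB$ for a unique homogeneous row $u$ of degree $\ell$. Moreover
$\partial_a(uB)=(\partial_au)B$ if $\ell\ge1$. So these rows $u$ span a layered space
$\cA$, the upper half. Both halves have length $h$ and width at most $w$. Put
\[
V^+=\{u\in\cA:uB\in V\},\qquad V^-=V\cap\cB,\qquad
\Phi(V)=g_\cA(V^+)+g_\cB(V^-).
\]
To check $(*)$, take a general point $A\in Z'$, at which all spaces under consideration
have their maximal rank. As $V$ is closed, some row of $v(A)$ lies outside $V(A)$. If
$v\in\cB$, that row lies outside $V^-(A)$, so $r_{Z'}(V^-+\C v)>r_{Z'}(V^-)$. Otherwise
$v=uB$ with $u\in\cA$. Some row of $u(A)$ then lies outside $V^+(A)$, because
multiplication by $B(A)$ maps $V^+(A)$ into $V(A)$. So
$r_{Z'}(V^++\C u)>r_{Z'}(V^+)$. By the induction hypothesis, $r_{Z'}$ agrees with $g_\cB$
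on $\cB$ and with $g_\cA$ on $\cA$. In both cases $\Phi$ increases.

Now suppose that $r_Z(V)=\rho<g_\cM(V)$. Then $V\ne0$ and $\rho<w$. Starting from
$V_0=V$ and $Z_0=Z$, we construct for $t\le2w$ graded spaces $V_t\supseteq V$ and sites
$Z_t$ of stage $2w(\kappa-i)+t$ with
\[
r_{Z_t}(V_t)\le\rho\qquad\mbox{and}\qquad\Phi(V_t)\ge t+1 .
\]
For $t=2w$ this is a contradiction.

Let $t<2w$. Enlarge $V_t$ to a maximal graded subspace of $\cM$ of the same rank on
$Z_t$, so that it is closed on $Z_t$. Let $V_t^\circ$ be the span of those homogeneous
rows of positive degree in $V_t$ whose derivatives all lie in $V_t$. Choose a graded
complement $W$ of $V_t^\circ$ in $V_t$. By induction on the degree, $V_t$ lies in the left
$F$-span of $W$. Hence $\dim W\ge g_\cM(V_t)>\rho$. The stage of $Z_t$ is less than $J$,
so Lemma~\ref{lem:descent} applies to a graded subspace of $W$ of dimension $\rho+1$. The
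row $v$ that it provides is not in $V_t^\circ$, and so $\partial_av\notin V_t$ for some
letter $a$. Put $V_{t+1}=V_t+\C\,\partial_av$, and let $Z_{t+1}$ be the site that the lemma
provides for $a$. By $(*)$ we have $\Phi(V_{t+1})>\Phi(V_t)$.
\end{proof}

We can now return to full matrix spaces.

\begin{theorem}[Generic ranks]\label{thm:rank}
Let $\cM$ be a layered space of length at most $N$ and width at most $w$, and let
$d\ge\Dim(w,N)$. Then $\rk_{\Mat_d}V=d\,g_\cM(V)$ for every graded $V\subseteq\cM$.
\end{theorem}
\begin{proof}
Let $g=g_\cM(V)$. Lemma~\ref{lem:sites} with $i=\kappa$ gives the equation for $d=p_0$,
and $g\le w<p_0\le\Dim(w,N)$. Suppose that it holds for some $d\ge p_0$. Then
$\rk_{\Mat_{d+1}}V$ is at least $dg>(d+1)(g-1)$ and at most $(d+1)g$. It is a multiple of
$d+1$ by Lemma~\ref{lem:div}, so it equals $(d+1)g$.
\end{proof}

\begin{theorem}[Identities are wide]\label{thm:identity}
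A nonzero homogeneous polynomial in $\C\langle\Sigma\rangle$ of degree at most $N$ and
width at most $w$ does not vanish on $\Mat_d$ for any
$d\ge\Dim(w,N)=O(w^6\log^52wN)$.
\end{theorem}
\begin{proof}
The polynomial $f$ and its derivatives of all orders span a layered space
$\cM\subseteq F^1$, and $g_\cM(\C f)=1$.
\end{proof}

The definition of breadth allows wide layers as long as they lead to simpler goals. To
use this we need a version of the theorem for polynomials that are narrow only up to some
order.

\begin{corollary}[Derivatives of high order]\label{cor:extract}
Let $f$ be homogeneous and nonzero, and let $h\le\deg f\le N$. Suppose that for every
$\ell\le h$ the derivatives of $f$ of order $\ell$ span a space of dimension at most $w$.
If $d\ge\Dim(w,N)$ and $f$ vanishes on $\Mat_{d+w}$, then all derivatives of $f$ of order
$h$ vanish on $\Mat_d$.
\end{corollary}
\begin{proof}
Let the column $B$ list a basis of the span of the derivatives of order $h$. As in
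Lemma~\ref{lem:sites}, the derivatives of order at most $h$ have the form $uB$, and the
rows $u$ span a layered space $\cA$ of length $h$ and width at most $w$. For $0\le i\le w$,
let $V_i$ be spanned by the homogeneous $u\in\cA$ for which $uB$ vanishes on
$\Mat_{d+w-i}$. Then $V_0\ne0$, and $V_{i+1}$ contains $V_i$ and its derivatives, by
\eqref{eq:extend}.

The numbers $g_\cA(V_i)$ are nondecreasing and lie between $1$ and $w$. So
$g_\cA(V_{i+1})=g_\cA(V_i)$ for some $i<w$. By Theorem~\ref{thm:rank},
$V_{i+1}(A)=V_i(A)$ for all $A$ in a dense subset of $\Mat_{d+w-i}$. The latter space is
annihilated by $B(A)$, and therefore $V_{i+1}=V_i$. Thus $V_i$ is closed under derivatives.
It contains the row that represents $f$, so it is all of $\cA$. In particular it contains
the constant rows, and $B$ vanishes on $\Mat_{d+w-i}$, hence on $\Mat_d$.
\end{proof}

\section{Randomized Equality Checking}

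We now apply Section~\ref{sec:matrices} to the calculus. Let all symbols have rank at most
$M\ge1$, and take the alphabet $\Sigma=\{\lb,\la_1,\dots,\la_M\}$. The letter $\lb$ enters
the body of an abstraction and $\la_i$ enters an $i$-th argument, so positions in terms are
words. Let $z$ be a commuting indeterminate, which we identify with a transcendental complex
number whenever we use Section~\ref{sec:matrices}. The \emph{path polynomial} of a term is
given by
\[
H(x_i)=z^i,\qquad H(\lambda t)=-1+\lb\,H(t),\qquad
H(c_j(t_1,\dots,t_k))=j+\sum_{i=1}^k\la_i\,H(t_i).
\]
Different root symbols have different constant terms.

To compute $H$ through a substitution we separate the free variables. For a position $\pi$,
let $|\pi|_\lb$ be the number of letters $\lb$ in it. We say that $\pi$ is a \emph{free
occurrence} of $i\ge1$ if it carries the index $i+|\pi|_\lb$. Summing over the free
occurrences of $i$ in $t$, put
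\[
G_i(t)=\sum_\pi\pi,\qquad G'_i(t)=\sum_\pi z^{|\pi|_\lb}\pi,\qquad
H_0(t)=H(t)-\sum_iz^iG'_i(t).
\]
So $H_0(t)$ collects the contributions of all other positions. For a variable we have
$H_0(x_j)=0$, and $G_i(x_j)=G'_i(x_j)$ is $1$ if $i=j$ and $0$ otherwise. The remaining
cases are as follows.
\[
\renewcommand{\arraystretch}{1.45}
\begin{array}{c|ccc}
 & \lambda t & c_j(t_1,\dots,t_k) & t\{\gamma\}\\ \hline
H_0 & -1+\lb\bigl(H_0(t)+zG'_1(t)\bigr) & j+\sum_l\la_lH_0(t_l) &
      H_0(t)+\sum_lG_l(t)H_0(\gamma_l)\\
G_i & \lb\,G_{i+1}(t) & \sum_l\la_lG_i(t_l) & \sum_lG_l(t)G_i(\gamma_l)\\
G'_i & z\,\lb\,G'_{i+1}(t) & \sum_l\la_lG'_i(t_l) & \sum_lG'_l(t)G'_i(\gamma_l)
\end{array}
\]
The first column records that abstraction binds the free occurrences of $1$. For the last
column, note that substitution puts a copy of $\gamma_l$ at every free occurrence $\pi$ of
$l$. A free occurrence $\pi'$ of $i$ in $\gamma_l$ becomes a free occurrence $\pi\pi'$ of
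$i$, and all other positions of the copy keep their labels.

The algorithm receives meta-closed expressions $E,E'$ of total size $n$ and a number $w$. We
may assume that $M\le n$ and that the symbols are among $c_1,\dots,c_n$.
\begin{enumerate}
\item Put $d=\Dim(Mw,2^n)+Mw^2$, and let $A$ be a tuple of $d\times d$ matrices of commuting
indeterminates.
\item Follow the equations for $\nf(E)$ and $\nf(E')$, but represent each term $t$ by gates
of an arithmetic circuit for the matrices $H_0(t)(A)$, $G_i(t)(A)$ and $G'_i(t)(A)$, using
the table above. Represent an environment by its finite prefix and its shift.
\item Test whether every entry of $H(\nf(E))(A)-H(\nf(E'))(A)$ is the zero polynomial in $z$
and the entries of $A$. Accept if so, and reject otherwise.
\end{enumerate}
For the last step we use the theorem of Ibarra and Moran \cite{IM83}: whether a
division-free circuit over the integers, in commuting variables and of any degree, computes
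the zero polynomial is in coRP.

It remains to show that the dimension $d$ is large enough.

\begin{lemma}[Separation]\label{lem:separate}
Let $s\ne t$ be terms of depth at most $N$ with symbols of rank at most $M$, and let $(s,t)$
have breadth at most $w$. Then $H(s)-H(t)$ does not vanish on $\Mat_d$ for any
$d\ge\Dim(Mw,N)+Mw^2$.
\end{lemma}
\begin{proof}
For a goal $P=(s',t')$, let $f_P=H(s')-H(t')$, and let $\nu(P)\le N$ be the distance from $P$
to the nearest clash. If $P$ is a clash, then $f_P(0)\ne0$. Otherwise $f_P(0)=0$, and
$\partial_af_P$ is $f_Q$ if $P$ has a successor $Q$ in direction $a$, and $0$ if it has none.
By induction, the lowest nonzero homogeneous component $f^*_P$ of $f_P$ has degree $\nu(P)$.

Let $S_\ell$ be the set of goals that occur after $\ell$ steps on a shortest path from $P$ to
a clash. It is contained in the $\ell$-th layer of $P$. By the same induction, the nonzero
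derivatives of $f^*_P$ of order $\ell$ are exactly the $f^*_Q$ with $Q\in S_\ell$.

Let $\mu$ witness the breadth, and put $D_0=\Dim(Mw,N)$. We show by induction on $\mu(P)$
that $f^*_P$ does not vanish on $\Mat_d$ for $d\ge D_0+Mw\,\mu(P)$. If every $S_\ell$ has at
most $w$ elements, this follows from Theorem~\ref{thm:identity}. Otherwise let $h$ be least
with $|S_h|>w$. Then $|S_\ell|\le Mw$ for all $\ell\le h$, because a goal has at most $M$
successors. By the definition of breadth, $S_h$ contains a goal $Q$ with $\mu(Q)<\mu(P)$. If
$f^*_P$ vanished on $\Mat_d$, then $f^*_Q$ would vanish on $\Mat_{d-Mw}$ by
Corollary~\ref{cor:extract}. This contradicts the induction hypothesis, since
$d-Mw\ge D_0+Mw\,\mu(Q)$.

If a polynomial vanishes on $\Mat_d$, so do its homogeneous components. Hence the lemma
follows from the case $P=(s,t)$.
\end{proof}

\begin{theorem}[Equality checking]\label{thm:main}
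On meta-closed expressions $E,E'$ of total size $n$ and a number $w\ge1$, the algorithm runs
in time polynomial in $n$ and $w$.
\begin{enumerate}
\item If $\nf(E)=\nf(E')$, it always accepts.
\item If $\nf(E)\ne\nf(E')$ and this pair has breadth at most $w$, it rejects with
probability at least $1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The dimension $d$ is polynomial in $n$ and $w$. By Lemma~\ref{lem:bounds}, the second step
applies the table polynomially often, and only the $G_i$ and $G'_i$ with $i\le n^2$ are
nonzero for the terms that it stores. So the circuit has polynomial size and is built in
polynomial time. Equal normal forms have equal path polynomials, which gives the first claim.
For the second, the normal forms have depth at most $2^n$. By Lemma~\ref{lem:separate}, one of
the entries tested in the last step is a nonzero polynomial.
\end{proof}

A rejection is thus correct for every choice of $w$. Only acceptance depends on the bound on
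the breadth, and for the following problem that bound holds on all inputs.

\begin{corollary}[Uniform programs]\label{cor:uniform}
Deciding whether two uniform programs define the same substitution is in coRP, with the number
of variables as part of the input.
\end{corollary}
\begin{proof}
A uniform program in $k$ variables is a straight-line tree grammar with $k$ nonterminals for
each definition. So each component of its value is the normal form of a meta-closed expression
of polynomial size. If the two programs have total size $n$, then by Lemma~\ref{lem:breadth}
any two different components form a goal of breadth at most $n^2$. Apply
Theorem~\ref{thm:main} to the $k$ pairs of components.
\end{proof}

\section{Conclusion}

Expressions with pending substitutions and meta-substitutions can be compared, with one-sided
error, in time polynomial in their size and in a bound on the breadth of the comparison. The
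depth of the normal forms, which determines the cost of a lazy traversal, enters only through
its logarithm. The reason is a property of matrices. A nonzero homogeneous identity of complex
$d\times d$ matrices, of degree $N$ and width $w$, must satisfy $w^6\log^52wN=\Omega(d)$.

We have not tried to optimize the exponents, and the proved dimension is too large for use in
an implementation. Two questions remain. The first is whether polynomial time is possible
without a bound on the breadth. Our induction does not give this, because it spends one stage
for each dimension of the layer at which it cuts. The second is whether the test can be made
deterministic, already for uniform programs.

\begin{thebibliography}{99}

\bibitem{ACCL91}
M.~Abadi, L.~Cardelli, P.-L.~Curien and J.-J.~L\'evy.
Explicit substitutions.
\emph{Journal of Functional Programming} 1(4), 1991.

\bibitem{AP10}
A.~Abel and B.~Pientka.
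Explicit substitutions for contextual type theory.
In \emph{LFMTP 2010}. arXiv:1009.2789.

\bibitem{ADL12}
B.~Accattoli and U.~Dal Lago.
On the invariance of the unitary cost model for head reduction.
In \emph{RTA 2012}. arXiv:1202.1641.

\bibitem{AL50}
S.~A.~Amitsur and J.~Levitzki.
Minimal identities for algebras.
\emph{Proceedings of the AMS} 1(4), 1950.

\bibitem{AJMR19}
V.~Arvind, P.~S.~Joglekar, P.~Mukhopadhyay and S.~Raja.
Randomized polynomial-time identity testing for noncommutative circuits.
\emph{Theory of Computing} 15, 2019.

\bibitem{BR24}
G.~V.~S.~Bharadwaj and S.~Raja.
Randomized black-box PIT for small depth $+$-regular non-commutative circuits.
arXiv:2411.06569.

\bibitem{BW05}
A.~Bogdanov and H.~Wee.
More on noncommutative polynomial identity testing.
In \emph{CCC 2005}.

\bibitem{BLM08}
G.~Busatto, M.~Lohrey and S.~Maneth.
Efficient memory representation of XML document trees.
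\emph{Information Systems} 33, 2008.

\bibitem{CAS19}
A.~Condoluci, B.~Accattoli and C.~Sacerdoti Coen.
Sharing equality is linear.
In \emph{PPDP 2019}. arXiv:1907.06101.

\bibitem{DM17}
H.~Derksen and V.~Makam.
Polynomial degree bounds for matrix semi-invariants.
\emph{Advances in Mathematics} 310, 2017. arXiv:1512.03393.

\bibitem{Ful98}
W.~Fulton.
\emph{Intersection Theory}, second edition. Springer, 1998.

\bibitem{IM83}
O.~H.~Ibarra and S.~Moran.
Probabilistic algorithms for deciding equivalence of straight-line programs.
\emph{Journal of the ACM} 30(1), 1983.

\bibitem{IQS17}
G.~Ivanyos, Y.~Qiao and K.~V.~Subrahmanyam.
Non-commutative Edmonds' problem and matrix semi-invariants.
\emph{Computational Complexity} 26, 2017. arXiv:1508.00690.

\bibitem{Loh15}
M.~Lohrey.
Grammar-based tree compression.
In \emph{DLT 2015}.

\bibitem{LMP15}
M.~Lohrey, S.~Maneth and F.~Peternek.
Compressed tree canonization.
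In \emph{ICALP 2015}. arXiv:1502.04625.

\bibitem{NPP08}
A.~Nanevski, F.~Pfenning and B.~Pientka.
Contextual modal type theory.
\emph{ACM Transactions on Computational Logic} 9(3), 2008.

\bibitem{Nis91}
N.~Nisan.
Lower bounds for non-commutative computation.
In \emph{STOC 1991}.

\bibitem{RS05}
R.~Raz and A.~Shpilka.
Deterministic polynomial identity testing in non-commutative models.
\emph{Computational Complexity} 14(1), 2005.

\end{thebibliography}

\end{document}
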